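\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dG}{\mathbb{G}}
\newcommand{\dT}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\nex}{\overline{\mathcal{E}}}
\newcommand{\Pn}{\dP_{\nex}}
\newcommand{\wh}{\widehat}
\newcommand{\veps}{\varepsilon}
\newcommand{\law}{\xrightarrow{\mathcal{L}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}

\title{A short proof of the limit theorems for asymmetry\\ in cell lineage data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
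A short proof is given of the limit theorems of de Saporta, G\'egout-Petit and
Marsalle for cell division data recorded on several incomplete genealogies. The
measurements follow an asymmetric bifurcating autoregressive process, observed on a
two-type Galton-Watson forest. Strong consistency and asymptotic normality given
non-extinction are established for the original estimators, with the original
variances. All error bounds are drawn from one moment inequality, and all four central
limit theorems from one scaling relation between successive generations. The outside
results used are the growth theorem for Galton-Watson processes and Lyapunov's theorem
for independent variables. Noise moments of any order above four are enough, in place
of sixteen.
\end{abstract}

\section{Introduction}
\label{s:intro}
In a cell lineage experiment, a quantity such as the growth rate is measured on the
descendants of a founder cell, so that the measurements sit on a binary tree.
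\citet{CS86} described such data by a bifurcating autoregressive (BAR) process, in which
the value at a cell is an affine function of the value at its mother, plus a noise.
After \citet{SMT05} reported aging in Escherichia coli, \citet{Guy07} gave the two
sisters different coefficients and analyzed the model as a Markov chain on the tree.
\citet{BSG09} treated it by martingale methods. Missing cells were modeled with a
Galton-Watson (GW) process by \citet{DM10}, and with a two-type GW process by
\citet{SGM11,SPL12}.

\citet{SGM14} pooled a fixed number of independent trees. Their main results,
Theorems~4.1 and~4.2 of the arXiv text, say that the estimators of the reproduction
law, of the autoregressive coefficients and of the noise covariance are strongly
consistent and asymptotically normal, provided that one tree at least survives. Their
proof transfers the single-tree results of \citet{SGM11} to several trees, adds laws of
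large numbers for mixed moments up to degree four, and applies a martingale central
limit theorem along two cell-by-cell filtrations. It goes through fifteen lemmas and
assumes sixteenth moments. The Markov chain treatments of \citet{DM10} and
\citet{RBAR14} concern one-type trees and do not cover this model.

We prove both theorems from three lemmas, without using any earlier result on BAR
processes. Several ingredients have precedents. Second moment bounds were used for strong
laws on trees by \citet{Guy07}, and linear recursions for the empirical moments underlie
the work of \citet{BSG09} and \citet{SGM11}. Central limit theorems that exploit the
independence within a generation are classical for branching processes, see
\citet{HB71}, \citet{AK78} and \citet{MT05}. The closest statements to our
Lemma~\ref{l:clt} are Theorems~1.3 and~1.4 of \citet{DM10}, obtained by stable
martingale convergence, and the theorem for exponentially growing processes of
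\citet[Theorem~8.2]{HL15}, extended by \citet{BP20}. Our lemma is a Gaussian instance of
the same principle, for which we give a direct proof. The contribution of this note is
the reduction of the whole argument to these few elementary steps.

Section~\ref{s:methodo} explains the method. Section~\ref{s:model} sets up the model,
and Section~\ref{s:inference} defines the estimators and states the theorems.
Assumptions and variance formulas are collected in Appendix~\ref{s:A}. The complete
proofs make up Appendices~\ref{s:B} and~\ref{s:C}.

\section{Methodology}
\label{s:methodo}
We regard the trees as one forest. Its observed cells form a single GW process with
several ancestors, which survives exactly when one of the trees does. Nothing then has
to be transferred from one tree to many. On survival, the number $N_n$ of cells observed
up to generation $n$ is of order $\pi^n$, where $\pi>1$ is the growth rate of the
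population.

Each estimator $\wh{\bs\vartheta}_n$ of a parameter $\bs\vartheta$ will be shown to
satisfy
\begin{equation}\label{e:form}
\bs D_n(\wh{\bs\vartheta}_n-\bs\vartheta)=\bs M_{n-1}+O(\pi^{n/3}),
\end{equation}
where $\bs D_n$ is a normalizing matrix of order $\pi^n$, and $\bs M_n$ is a sum of
conditionally centered terms, one for each observed cell. Three observations finish the
proof.

First, these terms are orthogonal and their second moments are bounded, so
$\bs M_n=O(\pi^{2n/3})$ almost surely. This crude rate gives consistency. It also turns
the empirical moments in $\bs D_n$ into a contracting linear recursion with a vanishing
error.

Second, the same rate disposes of the residuals. Replacing the noise by residuals in
generation $n$ creates errors of the form $(\pi^{-n/3})^2\pi^n$ and
$\pi^{-n/3}\pi^{2n/3}$. Both equal $\pi^{n/3}$, which is negligible at the scale
$\pi^{n/2}$ of the fluctuations. Thus empirical moments of degree above two are never
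needed.

Third, given the past, the last generation adds to $\bs M_n/\sqrt{N_n}$ a sum of
independent terms, while the earlier part is multiplied by about $\pi^{-1/2}$. Hence the
limiting relative error between the characteristic function and its Gaussian target is
the same at $\lambda$ and at $\lambda/\sqrt\pi$. It tends to zero at the origin, so it
vanishes everywhere. Conditioning on survival changes the reproduction law and can
destroy the centering. We therefore take all conditional expectations under the original
probability.

\section{Model}
\label{s:model}
Fix the number $m\geq1$ of trees. A cell is a pair $u=(j,k)$ with $1\le j\le m$ and
$k\ge1$. Its daughters are $u0=(j,2k)$ and $u1=(j,2k+1)$, and its type
$\kappa(u)\in\{0,1\}$ is the parity of $k$. Generation $n$ of the forest is
$\dG_n=\{(j,k):2^n\le k<2^{n+1}\}$, and $\dT_n=\dG_0\cup\dots\cup\dG_n$.

\subsection{Bifurcating autoregressive model}
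The characteristics $X_u$ of the cells obey
\begin{equation}\label{e:bar}
X_{ui}=a_i+b_iX_u+\veps_{ui},\qquad i\in\{0,1\}.
\end{equation}
The noise $\veps_{ui}$ is centered with variance $\sigma_i^2$, and the covariance between
sisters is $\rho$. We write $\bs\theta=(a_0,b_0,a_1,b_1)^t$ and $\bs x_u=(1,X_u)^t$.

\subsection{Observation process}
Let $\delta_u$ equal $1$ if $u$ is observed and $0$ if not. The $m$ ancestors are
observed. In each tree, given the generations up to $n$, the pairs
$(\delta_{u0},\delta_{u1})$ with $u\in\dG_n$ are independent. Such a pair is $(0,0)$ if
$\delta_u=0$, and has law $p^{(\kappa(u))}$ on $\{0,1\}^2$ if $\delta_u=1$. A star marks
the observed part of a set of cells. We put
\[
N_n=|\dT_n^*|,\qquad
\nex=\{N_n\to\infty\}=\bigcap_{n\ge0}\{\dG_n^*\neq\emptyset\},\qquad
\Pn=\dP(\,\cdot\mid\nex).
\]

\section{Inference}
\label{s:inference}
The estimators are those of \citet{SGM14}. When a formula involves a zero denominator or
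a singular matrix, any finite value may be assigned. The proofs show that, almost surely
on $\nex$, this happens for finitely many $n$ only.

\subsection{Estimation of the reproduction law}
List the possible values of $(\delta_{u0},\delta_{u1})$ in the order
$(1,1),(1,0),(0,1),(0,0)$. Let $\bs e_u\in\{0,1\}^4$ indicate the value taken, and let
$\bs p^{(i)}$ be the vector of the four probabilities under $p^{(i)}$. The estimator
$\wh{\bs p}^{(i)}_n$ is the average of $\bs e_u$ over the observed cells of type $i$ in
generations $1$ to $n-1$. Stacking the two types gives vectors $\bs p$ and $\wh{\bs p}_n$
of length eight.

\subsection{Least-squares estimation of the BAR parameters}
For $i,i'\in\{0,1\}$, set
\[
\bs S_n^{ii'}=\sum_{u\in\dT_n}\delta_{ui}\delta_{ui'}\bs x_u\bs x_u^t,\qquad
N_n^{ii'}=\sum_{u\in\dT_n}\delta_{ui}\delta_{ui'}.
\]
Throughout, the superscript $ii$ is shortened to $i$, and $10$ is identified with $01$.
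Thus $N_n^i$ counts the cells of $\dT_n$ with an observed daughter of type $i$, and
$N_n^{01}$ those with two observed daughters. The least-squares estimator
$\wh{\bs\theta}_n$ is given by
\[
(\wh a_{i,n},\wh b_{i,n})^t=(\bs S^i_{n-1})^{-1}\sum_{u\in\dT_{n-1}}\delta_{ui}X_{ui}\bs x_u .
\]
The residuals of the daughters of $u\in\dG_\ell$ are computed with $\wh{\bs\theta}_\ell$,
that is $\wh\veps_{ui}=\delta_{ui}(X_{ui}-\wh a_{i,\ell}-\wh b_{i,\ell}X_u)$. The noise
parameters are estimated by
\[
\wh\sigma^2_{i,n}=\frac1{N^i_{n-1}}\sum_{u\in\dT_{n-1}}\wh\veps_{ui}^{\,2},\qquad
\wh\rho_n=\frac1{N^{01}_{n-1}}\sum_{u\in\dT_{n-1}}\wh\veps_{u0}\wh\veps_{u1}.
\]

\subsection{Consistency and normality}
Assumptions (H.0) to (H.6) are listed in \ref{ss:hyp}, and the limiting variances in
\ref{ss:var}.

\begin{theorem}\label{th:cons}
If \emph{(H.5-6)} hold, then $\wh{\bs p}_n\to\bs p$ almost surely on $\nex$. If
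\emph{(H.0-6)} hold, then also $\wh{\bs\theta}_n\to\bs\theta$,
$\wh\sigma^2_{0,n}\to\sigma_0^2$, $\wh\sigma^2_{1,n}\to\sigma_1^2$ and
$\wh\rho_n\to\rho$ almost surely on $\nex$.
\end{theorem}

\begin{theorem}\label{th:clt}
The following limits hold under $\Pn$. If \emph{(H.5-6)} hold, then
\[
\sqrt{N_{n-1}}\,(\wh{\bs p}_n-\bs p)\law\cN(0,\bs V).
\]
If \emph{(H.0-6)} hold, then also
\begin{gather*}
\sqrt{N_{n-1}}\,(\wh{\bs\theta}_n-\bs\theta)\law\cN(0,\bs\Gamma_\theta),\qquad
\sqrt{N_n}\,(\wh\sigma^2_{0,n}-\sigma_0^2,\ \wh\sigma^2_{1,n}-\sigma_1^2)^t
\law\cN(0,\bs\Gamma_\sigma),\\
\sqrt{N^{01}_{n-1}}\,(\wh\rho_n-\rho)\law\cN(0,\gamma_\rho).
\end{gather*}
\end{theorem}

The statements on $\wh{\bs p}_n$ are proved in \ref{ss:p}, those on $\wh{\bs\theta}_n$ in
\ref{ss:theta}, and the remaining ones in \ref{ss:noise}.

\section{Conclusion}
The two main theorems of \citet{SGM14} follow from a moment bound and from two
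recursions over one generation, the first for empirical moments and the second for
characteristic functions. The argument needs one filtration and is the same for every
number of trees. It does not use, and does not reprove, the auxiliary results of that
paper on the logarithmic almost sure rate and on the estimation of fourth moments.

\appendix
\section{Technical assumptions and notation}
\label{s:A}

\subsection{Assumptions}
\label{ss:hyp}
Let $\cF_{j,n}$ be generated by the characteristics in tree $j$ up to generation $n$.
Let $\bs P=(p_{li})$, where $p_{li}$ is the probability that an observed cell of type $l$
has an observed daughter of type $i$. We keep the numbering of \citet{SGM14}.
\begin{description}
\item[(H.0)] $\beta=\max(|b_0|,|b_1|)<1$.
\item[(H.1)] For some $s>2$, the variables $X_{(j,1)}$ and the noise variables are
bounded in $L^{2s}$. For $u\in\dG_n$ in tree $j$, the conditional expectations given
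$\cF_{j,n}$ of
\[
\veps_{ui},\quad\veps_{ui}^2,\quad\veps_{ui}^4,\quad\veps_{u0}\veps_{u1},\quad
\veps_{u0}^2\veps_{u1}^2
\]
are the constants $0$, $\sigma_i^2$, $\tau_i^4$, $\rho$, $\nu^2$, and
$\sigma_0^2+\sigma_1^2>0$.
\item[(H.2)] Given $\cF_{j,n}$, the pairs $(\veps_{u0},\veps_{u1})$ with $u\in\dG_n$ in
tree $j$ are independent.
\item[(H.3)] The $m$ BAR processes are independent.
\item[(H.4)] The family $(\delta_u)$ is independent of the family $(X_u)$.
\item[(H.5)] The $m$ observation processes are independent.
\item[(H.6)] $\bs P$ has positive entries, and its Perron eigenvalue $\pi$ exceeds $1$.
\end{description}
\citet{SGM14} take $s=8$ and prescribe further conditional moments. They leave the
condition $\sigma_0^2+\sigma_1^2>0$ implicit; it is explicit in \citet{SGM11}. We use it
only to invert the limits $\bs L^i$ below. Without noise, $\wh{\bs\theta}_n=\bs\theta$ as
soon as the $\bs S^i_{n-1}$ are invertible, but $X$ may also be constant, and then
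$\bs\theta$ is not identifiable.

Set $\cF_n=\sigma(X_u,\delta_u:u\in\dT_n)$. For $u\in\dG_n$, write $\dE_u$ and $\Var_u$
for the mean and the covariance matrix given $\cF_n$. The $2m$ processes are independent,
so conditioning on $\cF_n$ conditions each of them on its own past and keeps them
independent. This gives the following branching property.
\begin{description}
\item[(B)] Given $\cF_n$, all the pairs $(\veps_{u0},\veps_{u1})$ and
$(\delta_{u0},\delta_{u1})$, $u\in\dG_n$, are mutually independent, with the moments and
reproduction laws specified above.
\end{description}

\subsection{Generations and extinction}
Let $\bs z=(z^0,z^1)^t$ be the positive vector with $\bs P^t\bs z=\pi\bs z$ and
$z^0+z^1=1$. Let the column vector $\bs Z_n$ count the cells of each type in $\dG_n^*$.
It is a two-type GW process with $m$ ancestors and bounded offspring. By the theorem of
\citet{KS66}, see also \citet[Chapter~V]{AN72}, (H.6) implies that $\dP(\nex)>0$ and that
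$\pi^{-n}\bs Z_n$ converges almost surely to a finite random multiple of $\bs z$, which is
almost surely nonzero on $\nex$. Summing over generations, we obtain a variable $W$ such
that, almost surely on $\nex$,
\begin{equation}\label{e:KS}
\pi^{-n}\sum_{\ell\le n}\bs Z_\ell\to W\bs z,\qquad \pi^{-n}N_n\to W,\qquad 0<W<\infty.
\end{equation}
Below, $C$ denotes constants independent of $u$ and $n$. Since $\bs Z_0\le C\bs z$
entrywise, we have $\dE\bs Z_n=(\bs P^t)^n\bs Z_0\le C\pi^n\bs z$. Hence
$\dE N_n\le C\pi^n$.

\subsection{Asymptotic variances}
\label{ss:var}
Define vectors $\bs\mu(q)=(\mu^0(q),\mu^1(q))^t$, $q=0,1,2$, by $\bs\mu(0)=\bs z$ and
\begin{equation}\label{e:mu}
\begin{aligned}
\pi\mu^i(1)&=a_ih^i(0)+b_ih^i(1),\\
\pi\mu^i(2)&=(a_i^2+\sigma_i^2)h^i(0)+2a_ib_ih^i(1)+b_i^2h^i(2),
\end{aligned}
\end{equation}
where
\[
h^i(q)=\sum_{l=0}^1p_{li}\,\mu^l(q),\qquad
h^{01}(q)=\sum_{l=0}^1p^{(l)}(1,1)\,\mu^l(q).
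\]
For $q=1,2$, the equation reads $\bs\mu(q)=\bs Q_q\bs\mu(q)+(\text{terms of lower degree})$
with $\bs Q_q=\pi^{-1}\diag(b_0^q,b_1^q)\bs P^t$. The entries of $\bs Q_q^n$ are dominated
in modulus by those of $\beta^n(\bs P^t/\pi)^n$. Therefore
\begin{equation}\label{e:Q}
\|\bs Q_q^n\|\le C\beta^n,
\end{equation}
and \eqref{e:mu} has a unique solution. Eliminating $\bs\mu$ gives the constants $h^i(q)$
and $h^{01}(q)$ of \citet[Lemma~C.3]{SGM14}. Note that $h^i(0)=\pi z^i>0$. Also
$h^{01}(0)>0$, since otherwise the row sums of $\bs P$ would be at most $1$, against
$\pi>1$. Put
\[
\bs K^l=\begin{pmatrix}\mu^l(0)&\mu^l(1)\\ \mu^l(1)&\mu^l(2)\end{pmatrix},\qquad
\bs L^{ii'}=\begin{pmatrix}h^{ii'}(0)&h^{ii'}(1)\\ h^{ii'}(1)&h^{ii'}(2)\end{pmatrix},\qquad
\bs\Gamma=\begin{pmatrix}\sigma_0^2\bs L^0&\rho\bs L^{01}\\
\rho\bs L^{01}&\sigma_1^2\bs L^1\end{pmatrix},
\]
together with $\bs\Sigma=\diag(\bs L^0,\bs L^1)$ and
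$\bs V^i=\diag(\bs p^{(i)})-\bs p^{(i)}(\bs p^{(i)})^t$. The variances in
Theorem~\ref{th:clt} are
\begin{gather*}
\bs V=\diag(\bs V^0/z^0,\bs V^1/z^1),\qquad
\bs\Gamma_\theta=\bs\Sigma^{-1}\bs\Gamma\bs\Sigma^{-1},\qquad
\gamma_\rho=\nu^2-\rho^2,\\
\bs\Gamma_\sigma=\begin{pmatrix}(\tau_0^4-\sigma_0^4)/z^0&\gamma_{01}\\
\gamma_{01}&(\tau_1^4-\sigma_1^4)/z^1\end{pmatrix},\qquad
\gamma_{01}=\frac{(\nu^2-\sigma_0^2\sigma_1^2)\,h^{01}(0)}{\pi z^0z^1}.
\end{gather*}

\section{Convergence of the estimators of the GW process}
\label{s:B}

\subsection{Preliminary results: centered sums over the forest}
This subsection serves both processes. When only (H.5-6) are assumed, it is to be read
with $X_u=\veps_u=0$. Call \emph{local statistic} a family of vectors
\[
\bs f_u=\delta_u\,\bs F\big(\kappa(u),\delta_{u0},\delta_{u1};X_u,\veps_{u0},\veps_{u1}\big),
\]
where the coordinates of $\bs F$ are polynomials of degree at most two in the last three
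arguments. Since $\delta_{ui}=\delta_u\delta_{ui}$, a factor $\delta_{ui}$ may stand in for
$\delta_u$. Set
\[
\bs\xi_u=\bs f_u-\dE_u\bs f_u,\qquad \bs M_n=\bs M_n(\bs f)=\sum_{u\in\dT_n}\bs\xi_u .
\]
The $\bs\xi_u$ with $u\in\dG_n$ are $\cF_{n+1}$-measurable. By (B), they are independent
and centered given $\cF_n$.

\begin{lemma}\label{l:size}
For every local statistic, $\dE\|\bs M_n\|^2\le C\pi^n$, and $\bs M_n=O(\pi^{2n/3})$
almost surely.
\end{lemma}

\begin{proof}
Equation~\eqref{e:bar} gives $\|X_{ui}\|_{L^{2s}}\le\beta\|X_u\|_{L^{2s}}+C$, so the $X_u$
are bounded in $L^{2s}$. Now
$\|\bs f_u\|\le C\delta_u(1+X_u^2+\veps_{u0}^2+\veps_{u1}^2)$, and $\delta_u$ is
independent of the last factor by (H.4). With Jensen's inequality, this yields
\begin{equation}\label{e:mom}
\sum_{u\in\dT_n}\dE\|\bs\xi_u\|^r\le C\,\dE N_n\le C\pi^n,\qquad r\in\{2,s\}.
\end{equation}
Two distinct $\bs\xi_u$ are orthogonal, as one sees by conditioning on $\cF_\ell$, with
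$\ell$ the larger of their generations. The case $r=2$ is thus the first claim. It follows
that $\sum_n\pi^{-4n/3}\|\bs M_n\|^2$ has a finite mean, which gives the second.
\end{proof}

We use Lyapunov's theorem in the following form \citep[Theorem~27.3]{Bil95}. Consider a
triangular array of centered variables, independent within each row. If the row sums of
the variances tend to $v$, and the row sums of the absolute moments of some order $s>2$
tend to $0$, then the row sums converge in law to $\cN(0,v)$. The case $v=0$ is
Chebyshev's inequality.

\begin{lemma}\label{l:clt}
Let $\bs f$ be a local statistic and $\bs\Lambda$ a deterministic matrix such that
\begin{equation}\label{e:bracket}
N_n^{-1}\sum_{u\in\dT_n}\Var_u\bs f_u\to\bs\Lambda\quad\text{almost surely on }\nex .
\end{equation}
Then $\bs M_n/\sqrt{N_n}\law\cN(0,\bs\Lambda)$ under $\Pn$.
\end{lemma}

\begin{proof}
By the Cram\'er-Wold device we may take $f$ scalar. Put
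$\phi(\lambda)=\exp(-\Lambda\lambda^2/2)$ and $Y_n=M_n/\sqrt{N_n}$. The sequence $(Y_n)$ is
tight under $\Pn$, by Lemma~\ref{l:size} and \eqref{e:KS}. Split off the last generation:
\[
Y_n=\alpha_nY_{n-1}+\Delta_n,\qquad \alpha_n=\sqrt{N_{n-1}/N_n},\qquad
\Delta_n=N_n^{-1/2}\sum_{u\in\dG_n}\xi_u .
\]
Here $N_n$ and $\alpha_nY_{n-1}$ are $\cF_n$-measurable, and $\alpha_n\to\pi^{-1/2}$ almost
surely on $\nex$.

Given $\cF_n$, the variable $\Delta_n$ is a sum of independent centered terms. Almost surely
on $\nex$, its conditional variance tends to $\Lambda-\Lambda/\pi$ by \eqref{e:bracket}.
Moreover $N_n^{-s/2}\sum_{u\in\dG_n}\dE_u|\xi_u|^s\to0$ there, because the series
$\sum_n\pi^{-ns/2}\sum_{u\in\dG_n}\dE_u|\xi_u|^s$ has a finite mean by \eqref{e:mom}.
Lyapunov's theorem, applied to the conditional laws, gives
\[
\chi_n(\lambda):=\dE[e^{\mathrm i\lambda\Delta_n}\mid\cF_n]\longrightarrow
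\phi(\lambda)/\phi(\lambda/\sqrt\pi)\quad\text{almost surely on }\nex .
\]
The events $A_n=\{\dG_n^*\ne\emptyset\}\in\cF_n$ decrease to $\nex$. Replace $\nex$ by
$A_n$, condition on $\cF_n$, and replace $A_n$ by $\nex$ again. Each replacement costs at
most $\dP(A_n\setminus\nex)$, so
\[
\dE\big[\ind{\nex}\,e^{\mathrm i\lambda Y_n}\big]
=\dE\big[\ind{\nex}\,e^{\mathrm i\lambda\alpha_nY_{n-1}}\chi_n(\lambda)\big]+o(1).
\]
By tightness, $(\alpha_n-\pi^{-1/2})Y_{n-1}\to0$ in $\Pn$-probability. Bounded convergence
now shows that $\psi_n(\lambda)=\dE[e^{\mathrm i\lambda Y_n}\mid\nex]/\phi(\lambda)$
satisfies, for each $\lambda$,
\[
\psi_n(\lambda)=\psi_{n-1}(\lambda/\sqrt\pi)+o(1).
\]
Hence $d(\lambda)=\limsup_n|\psi_n(\lambda)-1|$ satisfies $d(\lambda)=d(\lambda/\sqrt\pi)$.
Tightness also gives $d(\lambda)\to0$ as $\lambda\to0$. So $d$ vanishes identically, and
the characteristic functions of $Y_n$ under $\Pn$ converge to $\phi$.
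\end{proof}

\begin{cor}\label{c:est}
Let $\bs f$ satisfy \eqref{e:bracket}. Suppose that, almost surely on $\nex$, an estimator
satisfies \eqref{e:form} with $\bs M_n=\bs M_n(\bs f)$, and that $\bs D_n/N_{n-1}$ tends to
a deterministic positive definite matrix $\bs D$. Then
$\wh{\bs\vartheta}_n-\bs\vartheta=O(\pi^{-n/3})$ almost surely on $\nex$, and under $\Pn$
\[
\sqrt{N_{n-1}}\,(\wh{\bs\vartheta}_n-\bs\vartheta)\law\cN(0,\bs D^{-1}\bs\Lambda\bs D^{-1}).
\]
\end{cor}

\begin{proof}
By \eqref{e:KS}, $\bs D_n^{-1}=O(\pi^{-n})$ and $\pi^{n/3}=o(\sqrt{N_{n-1}})$. Apply
Lemma~\ref{l:size} for the rate, and Lemma~\ref{l:clt} with Slutsky's lemma for the limit
law.
\end{proof}

\subsection{Strong consistency and asymptotic normality}
\label{ss:p}
\begin{proof}[Proof of Theorems~\ref{th:cons} and~\ref{th:clt} for $\wh{\bs p}_n$]
Take
$\bs f_u=\delta_u\big(\ind{\{\kappa(u)=0\}}\bs e_u^t,\ \ind{\{\kappa(u)=1\}}\bs e_u^t\big)^t$.
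Then
\[
\Var_u\bs f_u=\delta_u\diag\big(\ind{\{\kappa(u)=0\}}\bs V^0,\ \ind{\{\kappa(u)=1\}}\bs V^1\big),
\]
so \eqref{e:KS} gives \eqref{e:bracket} with $\bs\Lambda=\diag(z^0\bs V^0,z^1\bs V^1)$. The
average defining $\wh{\bs p}^{(i)}_n$ has $N^i_{n-2}$ terms. Therefore
\[
\bs D_n(\wh{\bs p}_n-\bs p)=\bs M_{n-1}-\bs M_0,\qquad
\bs D_n=\diag(N^0_{n-2}\bs I_4,N^1_{n-2}\bs I_4).
\]
By \eqref{e:KS} again, $\bs D_n/N_{n-1}\to\bs D=\diag(z^0\bs I_4,z^1\bs I_4)$.
Corollary~\ref{c:est} applies, and $\bs D^{-1}\bs\Lambda\bs D^{-1}=\bs V$.
\end{proof}

\section{Convergence of the estimators of the BAR process}
\label{s:C}
We now assume (H.0-6). Pathwise limits and bounds are meant almost surely on $\nex$.

\subsection{Preliminary result: a law of large numbers}
\begin{lemma}\label{l:lln}
For $i,i'\in\{0,1\}$,
\[
N_n^{-1}\sum_{u\in\dT_n}\dE_u[\delta_{ui}\delta_{ui'}]\,\bs x_u\bs x_u^t\to\bs L^{ii'}
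\qquad\text{and}\qquad N_n^{-1}\bs S_n^{ii'}\to\bs L^{ii'} .
\]
The matrices $\bs L^0$ and $\bs L^1$ are positive definite.
\end{lemma}

\begin{proof}
Let $y_n^l(q)$ be the sum of $X_u^q$ over the cells of type $l$ in $\dT_n^*$, divided by
$W\pi^n$. We show that $\bs y_n(q)\to\bs\mu(q)$ for $q=0,1,2$. The case $q=0$ is
\eqref{e:KS}. Apart from the ancestors, the cells of type $i$ in $\dT_{n+1}$ are the $ui$
with $u\in\dT_n$. For $q=1,2$, the statistic
$\delta_{ui}X_{ui}^q=\delta_{ui}(a_i+b_iX_u+\veps_{ui})^q$ is local, and by (B)
\[
\dE_u[\delta_{ui}X_{ui}^q]
=\delta_u\,p_{\kappa(u)i}\big((a_i+b_iX_u)^q+\sigma_i^2\ind{\{q=2\}}\big).
\]
Summing over $u\in\dT_n$ and using Lemma~\ref{l:size}, we get
\begin{align*}
\pi y^i_{n+1}(1)&=\sum_lp_{li}\big(a_iy_n^l(0)+b_iy_n^l(1)\big)+o(1),\\
\pi y^i_{n+1}(2)&=\sum_lp_{li}\big((a_i^2+\sigma_i^2)y_n^l(0)+2a_ib_iy_n^l(1)
+b_i^2y_n^l(2)\big)+o(1).
\end{align*}
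Subtract \eqref{e:mu}. Once the lower degrees are known to converge, the difference
$\bs d_n=\bs y_n(q)-\bs\mu(q)$ satisfies $\bs d_{n+1}=\bs Q_q\bs d_n+o(1)$, so it tends to
zero by \eqref{e:Q}. This settles $q=1$, and then $q=2$. In matrix form,
\[
N_n^{-1}\sum_{u\in\dT_n^*,\ \kappa(u)=l}\bs x_u\bs x_u^t\to\bs K^l .
\]
For an observed cell of type $l$, $\dE_u[\delta_{ui}\delta_{ui'}]$ is $p_{li}$ if $i=i'$
and $p^{(l)}(1,1)$ otherwise. The first limit of the lemma follows. The second comes from
Lemma~\ref{l:size}, applied to the entries of $\delta_{ui}\delta_{ui'}\bs x_u\bs x_u^t$.

As limits of positive semidefinite matrices, the $\bs K^l$ and $\bs L^l$ are positive
semidefinite. Equation~\eqref{e:mu} and $\pi\mu^l(0)=h^l(0)$ give
\[
\pi^2\det\bs K^l=b_l^2\det\bs L^l+\sigma_l^2\,h^l(0)^2 .
\]
Thus $\bs K^l$ is positive definite for a type $l$ with $\sigma_l^2>0$. So is
$\bs L^i=p_{0i}\bs K^0+p_{1i}\bs K^1$, since $\bs P$ has positive entries.
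\end{proof}

\subsection{Consistency and normality of the least-squares estimator}
\label{ss:theta}
Write $c^{ii}=\sigma_i^2$ and $c^{01}=c^{10}=\rho$.

\begin{proof}[Proof of Theorems~\ref{th:cons} and~\ref{th:clt} for $\wh{\bs\theta}_n$]
Take $\bs f_u=(\delta_{u0}\veps_{u0}\bs x_u^t,\ \delta_{u1}\veps_{u1}\bs x_u^t)^t$. By (B),
$\dE_u\bs f_u=0$, and block $(i,i')$ of $\Var_u\bs f_u$ is
$c^{ii'}\dE_u[\delta_{ui}\delta_{ui'}]\bs x_u\bs x_u^t$. Lemma~\ref{l:lln} gives
\eqref{e:bracket} with $\bs\Lambda=\bs\Gamma$. It also shows that
$\bs D_n=\diag(\bs S^0_{n-1},\bs S^1_{n-1})$ satisfies $\bs D_n/N_{n-1}\to\bs\Sigma$, which
is positive definite. For large $n$, \eqref{e:bar} gives
$\bs D_n(\wh{\bs\theta}_n-\bs\theta)=\bs M_{n-1}$. Corollary~\ref{c:est} yields the limit
$\cN(0,\bs\Gamma_\theta)$, and the rate
\begin{equation}\label{e:rate}
\bs\eta_{i,n}:=(\wh a_{i,n}-a_i,\ \wh b_{i,n}-b_i)^t=O(\pi^{-n/3}).
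\end{equation}
In particular $\wh{\bs\theta}_n\to\bs\theta$.
\end{proof}

\subsection{Consistency and normality of the noise estimators}
\label{ss:noise}
\begin{proof}[Proof of Theorems~\ref{th:cons} and~\ref{th:clt} for $\wh\sigma^2_{i,n}$ and
$\wh\rho_n$]
Write $\wh c^{\,ii}_n=\wh\sigma^2_{i,n}$ and $\wh c^{\,01}_n=\wh\rho_n$. The statistic
$g_u^{ii'}=\delta_{ui}\delta_{ui'}(\veps_{ui}\veps_{ui'}-c^{ii'})$ is local, with
$\dE_ug_u^{ii'}=0$. For $u\in\dG_\ell$ we have
$\wh\veps_{ui}=\delta_{ui}(\veps_{ui}-\bs\eta_{i,\ell}^t\bs x_u)$. Expanding the product of
two residuals gives, for large $n$,
\[
N^{ii'}_{n-1}(\wh c^{\,ii'}_n-c^{ii'})=M_{n-1}(g^{ii'})+\sum_{\ell<n}R_\ell,
\]
where
\[
R_\ell=\bs\eta_{i,\ell}^t\Big(\sum_{u\in\dG_\ell}\delta_{ui}\delta_{ui'}\bs x_u\bs x_u^t\Big)\bs\eta_{i',\ell}
-\bs\eta_{i,\ell}^t\sum_{u\in\dG_\ell}\delta_{ui}\delta_{ui'}\veps_{ui'}\bs x_u
-\bs\eta_{i',\ell}^t\sum_{u\in\dG_\ell}\delta_{ui}\delta_{ui'}\veps_{ui}\bs x_u .
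\]
The first sum is $O(\pi^\ell)$ by Lemma~\ref{l:lln}. The other two are increments
$\bs M_\ell-\bs M_{\ell-1}$ of local statistics with zero conditional mean, so they are
$O(\pi^{2\ell/3})$ by Lemma~\ref{l:size}. With \eqref{e:rate}, we get
$R_\ell=O(\pi^{\ell/3})$ and $\sum_{\ell<n}R_\ell=O(\pi^{n/3})$. This is \eqref{e:form}.

It remains to read off $\bs D$ and $\bs\Lambda$. By the upper left entries in
Lemma~\ref{l:lln}, both $N_n^{ii'}/N_n$ and
$N_n^{-1}\sum_{u\in\dT_n}\dE_u[\delta_{ui}\delta_{ui'}]$ tend to $h^{ii'}(0)$. For the
variances, take $\bs f=(g^{00},g^{11})^t$. By (B) and (H.1),
\[
\bs D=\begin{pmatrix}\pi z^0&0\\0&\pi z^1\end{pmatrix},\qquad
\bs\Lambda=\begin{pmatrix}(\tau_0^4-\sigma_0^4)\pi z^0&(\nu^2-\sigma_0^2\sigma_1^2)h^{01}(0)\\
(\nu^2-\sigma_0^2\sigma_1^2)h^{01}(0)&(\tau_1^4-\sigma_1^4)\pi z^1\end{pmatrix},
\]
so that $\bs D^{-1}\bs\Lambda\bs D^{-1}=\bs\Gamma_\sigma/\pi$. For the covariance, take
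$f=g^{01}$. Then $D=h^{01}(0)$ and $\Lambda=(\nu^2-\rho^2)h^{01}(0)$, so that
$\Lambda/D^2=\gamma_\rho/h^{01}(0)$. In both cases Corollary~\ref{c:est} gives strong
consistency, and asymptotic normality with the normalization $\sqrt{N_{n-1}}$. Since
$N_n/N_{n-1}\to\pi$ and $N^{01}_{n-1}/N_{n-1}\to h^{01}(0)$, the normalizations of
Theorem~\ref{th:clt} lead to the variances $\bs\Gamma_\sigma$ and $\gamma_\rho$.
\end{proof}

\end{document}
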